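# On the Cyclic Convergence of Subgradient Projections with Strategical Relaxation for Inconsistent Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the subgradient projections method with strategical relaxation does on an inconsistent problem when its iterates do not converge. We show that it typically converges cyclically: the greedily chosen order of the constraints becomes periodic, and the iterates approach one of finitely many cycles at a geometric rate. For linear constraints this holds from every initial point, outside a set of systems of Hausdorff codimension at least one. The result covers the Agmon–Motzkin–Schoenberg method and the greedy Kaczmarz method with any fixed relaxation parameter in $(0,2)$. For convex polynomial constraints it holds for almost all data and for all small step constants outside a set of Hausdorff dimension zero. An example with three half-planes shows that exceptions occur and that the codimension can equal one.

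## 1 Introduction

In this paper we determine the typical long-run behavior of a greedy subgradient projections method on problems that have no solution. Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex and let $Q_i=\{x\mid f_i(x)\le 0\}$. The *convex feasibility problem* (CFP) asks for a point of $\bigcap_iQ_i$. It is *inconsistent* if there is no such point, that is, if the *envelope* $f=\max_if_i$ is positive everywhere.

Butnariu, Censor, Gurfil and Hadar [1, Algorithm 3.1] studied a method that moves against a subgradient of a most violated constraint, with a coefficient proportional to the violation. They call this rule *strategical relaxation*. Their guarantee in the inconsistent case is conditional: if $f$ is strictly convex, the iterates are bounded and the steps tend to zero, then the iterates converge to the minimizer of $f$ [1, Corollary 4.6]. They also argue from experiments that the method should rarely oscillate chaotically [1, Section 6.2].

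Suppose that each $Q_i$ is nonempty and that one subgradient is used per step. Then the steps along a bounded sequence stay away from zero, so the guarantee does not apply. What do the iterates do instead? If projections are performed in a *prescribed* cyclic order and one set is bounded, they converge to a cycle, by the theorem of Gubin, Polyak and Raik [2]. Under strategical relaxation the order depends discontinuously on the iterates. Our question is whether the method finds a periodic order by itself.

We prove that it does so for almost every linear system (Theorem 3.1) and, with small steps, for almost every convex polynomial system (Theorem 3.2). It does not do so for every system (Theorem 6.1).

### 1.1 Greedy controls and piecewise contractions: Earlier work

For linear inequalities with unit normals, the method is the relaxation method of Agmon [3] and Motzkin and Schoenberg [4]. For linear equations it is the greedy Kaczmarz method. Censor and Zaknoon [5] review projection methods in the inconsistent case.

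The results known to us for inconsistent linear systems without a prescribed order locate the iterates in a region. Boundedness theorems are due to Meshulam [6], Amaldi and Hauser [7], and Bauschke and Tung [8]. Harks [9] gives quantitative bounds for greedy corrections, and Haddock and Needell [10] prove convergence up to an error horizon. These results do not describe the motion inside the region.

The closest work is that of Everett [11], who projects repeatedly onto the farthest of three lines in the plane and asks about higher dimensions. He asserts convergence to a fixed point or a periodic orbit for every triangle. His Lemma 2.5 relies on the preimages of the tie points being locally finite, and Theorem 6.1 shows that some triangles must be excluded. For a consistent system of subspaces, Borodin and Kopecká [12] obtained a nonperiodic greedy order from an irrational rotation.

Our approach belongs to the theory of piecewise contractions. Typical asymptotic periodicity has been proved for various families by Bruin and Deane [13], Nogueira, Pires and Rosales [14], Jain and Liverani [15], and Gaivão and Pires [16]. From this literature we take the plan of counting itineraries in order to show that the attractor typically avoids the discontinuities. The idea of bounding the number of itineraries by the number issuing from one point is also known; see Kruglikov and Rypdal [17].

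The multidimensional results do not settle our question. In [15] the map is perturbed freely. In [16] the branches are locally bi-Lipschitz, and the application to affine maps varies the partition independently of the branches. Here the same functions $f_i$ determine both the branches and the partition. Moreover, a branch need not be injective or strictly contracting. We deal with this by algebraic and analytic arguments. In the linear case the key observation is that reversing a half-space changes the partition but leaves every branch unchanged.

## 2 Subgradient projections with strategical relaxation: Preliminaries

We consider [1, Algorithm 3.1] with one subgradient per step and with $\lambda_k=\alpha\max(0,f(x^k))/M^2$, where $\alpha\in[1,2]$ and $M>0$ are fixed. Put $\gamma=\alpha/M^2$. For differentiable $f_i$ define

$$T_i(x)=x-\gamma f_i(x)\nabla f_i(x),\qquad I(x)=\{i\mid f_i(x)=f(x)\}.\tag{2.1}$$

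On an inconsistent CFP the method takes the following form.

**Algorithm 2.1.**

**Initialization:** Choose $\gamma>0$ and $x^0\in\mathbb R^n$.

**Iterative step:** Set $x^{k+1}=T_{i(k)}(x^k)$.

**Control:** The index $i(k)$ is any element of $I(x^k)$.

An affine constraint may also be an equation $f_i(x)=0$. In that case $|f_i|$ replaces $f_i$ in the definitions of $f$ and $I(x)$, and $T_i$ is unchanged.

An *orbit* is a sequence generated by Algorithm 2.1, together with its control. A point $x$ is a *tie* if $I(x)$ has more than one element. A *strict cycle* is a periodic orbit that contains no tie.

**Definition 2.2.** Algorithm 2.1 is *cyclically convergent on* $S\subseteq\mathbb R^n$ if there are finitely many strict cycles with the following property. For every orbit with $x^0\in S$, one of these cycles $\{z^k\}$, suitably shifted, satisfies $\|x^k-z^k\|\le C\vartheta^k$ for all $k$, with some $C>0$ and $\vartheta\in(0,1)$.

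Since the cycle is strict, the control of such an orbit is eventually periodic.

For a word $u=(i_0,\dots,i_{N-1})$ we write $T_u=T_{i_{N-1}}\circ\cdots\circ T_{i_0}$. The word is *admissible at* $x$ if it begins the control of some orbit from $x$. Admissibility is a closed condition on $x$ and on the data. The map $T_u$ is defined whether or not $u$ is admissible. Throughout, $B(x,r)$ is a closed ball and $\mathcal H^s$ is Hausdorff measure.

## 3 Subgradient projections with strategical relaxation: Cyclic convergence analysis

Our first theorem treats linear constraints $f_i(x)=\langle a^i,x\rangle+b_i$, each designated in advance as an inequality or an equation.

**Theorem 3.1.** *Let $m>n\ge2$, and fix positive numbers $\gamma,\ell_1,\dots,\ell_m$ with $\gamma\ell_i^2<2$. Let $\mathcal P$ be the $mn$-dimensional manifold of systems $(a^i,b_i)_{i=1}^m$ with $\|a^i\|=\ell_i$. There is an open set of inconsistent systems in $\mathcal P$ for which Algorithm 2.1 is cyclically convergent on $\mathbb R^n$, such that the remaining inconsistent systems form a set of Hausdorff dimension at most $mn-1$.*

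The hypothesis $\gamma\ell_i^2<2$ holds for the choice $M\ge\max_i\|a^i\|$ of [1, Section 5] whenever $\alpha<2$. Taking all $\ell_i=1$ gives the Agmon–Motzkin–Schoenberg and greedy Kaczmarz methods with relaxation parameter $\gamma\in(0,2)$, including exact projections.

**Theorem 3.2.** *Fix convex polynomials $\varphi_1,\dots,\varphi_m$ on $\mathbb R^n$, and let $f_i(x)=\varphi_i(x)+\langle a^i,x\rangle+b_i$. For Lebesgue almost every $(a^i,b_i)_{i=1}^m$ for which the inequalities $f_i\le0$ are inconsistent, the following holds. For every $R>0$ there are $\gamma_0>0$ and a relatively closed set $\Gamma\subset(0,\gamma_0)$ of Hausdorff dimension zero such that Algorithm 2.1 is cyclically convergent on $B(0,R)$ for all $\gamma\in(0,\gamma_0)\setminus\Gamma$.*

The common part of the two proofs consists of four lemmas, which we prove under three conditions. Sections 4 and 5 verify the conditions.

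Let a parameter $p$ range over an open box $U\subset\mathbb R^D$, contained in a connected open set $\widetilde U\subset\mathbb C^D$. Suppose that the $f_i$ are polynomials in $x$. Suppose also that their coefficients and $\gamma$ are real rational functions of $p$ whose denominators do not vanish on $\widetilde U$. Let $K\subset\mathbb R^n$ and $\widetilde K\subset\mathbb C^n$ be closed balls with $K\subset\widetilde K$. Let $\mathcal B$ be a set of words of a common length $W$, called *blocks*.

**(A1)** For $p\in U$, every orbit starting in $K$ stays in $K$, and any $W$ consecutive indices of its control form a block.

**(A2)** There is $\theta\in(0,1)$ such that, for all $w\in\mathcal B$ and $p\in\widetilde U$, the map $T_w(\cdot,p)$ sends $\widetilde K$ into itself with Lipschitz constant at most $\theta$.

For $\omega=(w_1,w_2,\dots)\in\mathcal B^{\mathbb N}$, condition (A2) gives a point $X_\omega(p)\in\widetilde K$ such that

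$$\|T_{w_1}\circ\cdots\circ T_{w_k}(x,p)-X_\omega(p)\|\le\theta^k\operatorname{diam}\widetilde K\qquad(x\in\widetilde K,\ p\in\widetilde U).\tag{3.1}$$

Thus $X_\omega(p)$ is the point reached after the infinite past $\omega$, in which $w_1$ is the most recent block. As a uniform limit, $X_\omega$ is holomorphic on $\widetilde U$. It is real on $U$.

**(A3)** There is a finite set $\mathcal G$ of functions of the form $f_i\pm f_j$, at least one of which vanishes at each tie in $K\times U$. None of the functions
$$g_\omega(p):=g(X_\omega(p),p),\qquad g\in\mathcal G,\ \omega\in\mathcal B^{\mathbb N},$$
vanishes identically on $\widetilde U$.

By the identity theorem, no $g_\omega$ then vanishes on a nonempty open subset of $U$. We assume (A1)–(A3) for the rest of this section and define

$$E=\{p\in U\mid\text{for every }k,\text{ some orbit starting in }K\text{ has a tie at time }k\}.\tag{3.2}$$

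This set is relatively closed in $U$, since $K$ is compact and both admissibility and being a tie are closed conditions.

**Lemma 3.3.** *If $p\in U\setminus E$, then Algorithm 2.1 is cyclically convergent on $K$.*

**Proof.** Choose $k_0$ such that no orbit starting in $K$ has a tie at time $k_0$. The set $\Lambda$ of all positions at that time is compact, forward invariant and free of ties. On $\Lambda$ the index is locally constant, so the algorithm defines a continuous map $T:\Lambda\to\Lambda$.

By compactness there is $\delta>0$ such that points $x,y\in\Lambda$ with $\|x-y\|\le\delta$ have the same first $W$ indices. For such points, $\|T^Wx-T^Wy\|\le\theta\|x-y\|$. By induction they have the same control forever, and their orbits approach each other geometrically.

Every orbit in $\Lambda$ contains points $x^k,x^{k+q}$, $q\ge1$, at distance at most $\delta$. Hence $\|x^l-x^{l+q}\|$ decays geometrically in $l$, and the orbit converges geometrically to a periodic orbit of $T$. Finally, $\Lambda$ is covered by finitely many sets of diameter at most $\delta$, and each of them meets at most one cycle. ∎

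It remains to show that $E$ is small. We first exclude orbits with infinitely many ties.

**Lemma 3.4.** *There is a set $Z\subset U$ of Hausdorff dimension at most $D-1$ such that, for $p\in U\setminus Z$, every orbit in $K$ is at a tie only finitely many times.*

**Proof.** Let $\Phi$ be a finite family of functions of the form $g(T_u(x,p),p)$, where $g\in\mathcal G$ and $u$ is a word. Let $S_\Phi$ be the set of $p\in U$ for which these functions have a common zero $x\in K$. By the Tarski–Seidenberg theorem, $S_\Phi$ is semialgebraic. If its interior is empty, it is a finite union of manifolds of dimension less than $D$ [18, Chapter 2]. There are countably many families $\Phi$. Let $Z$ be the union of those $S_\Phi$ that have empty interior.

Suppose that $p_0\notin Z$ has an orbit in $K$ with infinitely many ties. After discarding an initial segment, we find one $g\in\mathcal G$ and multiples $k_1<k_2<\cdots$ of $W$ with $g(x^{k_s},p_0)=0$. Let $u_s$ consist of the first $k_s$ indices of the control, and put
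$$h_s(x,p)=g(T_{u_s}(x,p),p).$$
Apply Hilbert's basis theorem to the numerators of the $h_s$. It gives a finite subfamily $\Phi$ with the same common zeros in $K\times U$ as the whole family. Since $p_0\in S_\Phi\setminus Z$, the set $S_\Phi$ contains a nonempty open set $U'$. For each $p\in U'$ there is therefore a point $x(p)\in K$ with $h_s(x(p),p)=0$ for *all* $s$.

Cut $u_s$ into blocks and list them from last to first. Along a subsequence, these lists converge term by term to some $\omega\in\mathcal B^{\mathbb N}$. By (A2) and (3.1), $T_{u_s}(x(p),p)\to X_\omega(p)$ along that subsequence. This step does not require $u_s$ to be admissible at $x(p)$. Hence $g_\omega=0$ on $U'$, contradicting (A3). ∎

**Lemma 3.5.** *Let $p_0\in U\setminus Z$ and $\eta>0$. There are a neighborhood $U_0$ of $p_0$ and a constant $C$ such that, for every $k$, at most $Ce^{\eta k}$ words of length $kW$ are admissible somewhere in $K\times U_0$.*

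**Proof.** Fix $\varepsilon>0$. The orbits in $K$ with parameter $p_0$ form a compact, shift-invariant space in the product topology. Let $t_N$ count the ties among $x^0,\dots,x^{N-1}$. This function is upper semicontinuous. By Lemma 3.4 the open sets $\{t_N<\varepsilon N\}$ cover the space, so those with $N\le N_0$ cover it for some $N_0$.

Cutting an orbit into consecutive pieces of this kind gives $t_N\le\varepsilon N+N_0$ for all $N$ and all orbits. Fix $N$ so large that $t_N\le2\varepsilon N$ on all orbits.

The words of length $N$ admissible at $(x,p_0)$ are the leaves of a tree in which every path branches at most $2\varepsilon N$ times. There are at most $m^{2\varepsilon N}$ of them. Since admissibility is closed, no other word of length $N$ is admissible in a neighborhood of $(x,p_0)$. The Lebesgue number lemma now gives $\delta>0$ with this property: if $S\subset K$ has diameter less than $\delta$, then at most $m^{2\varepsilon N}$ words of length $N$ are admissible somewhere in $S\times B(p_0,\delta)$.

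Choose $l$ with $\theta^l\operatorname{diam}\widetilde K<\delta/2$. Then choose $U_0\subset B(p_0,\delta)$ so small that $T_u(K\times U_0)$ has diameter less than $\delta$ for each of the finitely many concatenations $u$ of $l$ blocks.

Let $L_j$ be the number of words of length $j$ admissible somewhere in $K\times U_0$. For $j\ge lW$, the last $lW$ letters of such a word confine $x^j$ to a subset of $K$ of diameter less than $\delta$. Therefore $L_{j+N}\le m^{2\varepsilon N}L_j$, and so $L_j=O(m^{2\varepsilon j})$. It suffices to take $2\varepsilon W\log m\le\eta$. ∎

**Lemma 3.6.** *The set $E$ has Hausdorff dimension at most $D-1$.*

**Proof.** Fix $s\in(0,1/3)$ and $p_0\in U\setminus Z$. We find a neighborhood $U_0$ of $p_0$ with $\mathcal H^{D-1+3s}(E\cap U_0)=0$. This suffices, because countably many such neighborhoods cover $U\setminus Z$ and $s$ is arbitrary.

By (3.1) and Cauchy's estimates, every derivative $\partial^\beta g_\omega(p)$ is jointly continuous in $(\omega,p)$. By (A3), every $g_\omega$ has a nonzero derivative of some order at $p_0$. Since $\mathcal B^{\mathbb N}$ is compact, there are $d\ge1$, $c\in(0,1)$ and an open cube $U_1\ni p_0$ with closure in $U$ such that

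$$\max_{|\beta|\le d}|\partial^\beta g_\omega(p)|\ge c\qquad\text{for all }g,\ \omega\text{ and }p\in U_1.\tag{3.3}$$

All derivatives of order at most $d+1$ are uniformly bounded on $U_1$. Choose $0<\eta<s^d\log(1/\theta)$, and take $U_0$ from Lemma 3.5 with closure in $U_1$.

Let $k$ be large. To each word counted in Lemma 3.5, assign one $\omega$ that begins with its $k$ blocks in reverse order. If $p\in E\cap U_0$, one of these words leads to a tie. By (3.1), some assigned $\omega$ and some $g\in\mathcal G$ then satisfy
$$|g_\omega(p)|\le\delta_0:=C_1\theta^k,$$
where $C_1$ is independent of $p$ and $k$.

Put $\delta_j=\delta_0^{s^j}$, so that $\delta_0<\cdots<\delta_d<c$ for large $k$. By (3.3) there is a least order $j+1\in\{1,\dots,d\}$ at which some derivative of $g_\omega$ exceeds $\delta_{j+1}$ in modulus at $p$. Hence $p$ belongs to a set
$$A=\{p'\in U_0\mid |h(p')|\le\delta,\ |\partial_rh(p')|>\delta^s\},$$
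where $h$ is a derivative of $g_\omega$ of order $j$, $r$ is a coordinate index, and $\delta=\delta_j$. Altogether, $O(e^{\eta k})$ such sets cover $E\cap U_0$.

For large $k$, the cubes of a grid of side $\delta$ that meet $A$ lie in
$$A'=\{p'\in U_1\mid |h(p')|\le C_2\delta,\ |\partial_rh(p')|\ge\delta^s/2\}.$$
Divide each segment of $U_1$ in direction $r$ into $O(\delta^{-s})$ intervals on which $\partial_rh$ varies by at most $\delta^s/4$. On an interval that meets $A'$ we have $|\partial_rh|\ge\delta^s/4$, so its intersection with $A'$ has length $O(\delta^{1-s})$. By Fubini's theorem, $A'$ has volume $O(\delta^{1-2s})$.

Thus $A$ is covered by $O(\delta^{1-2s-D})$ cubes of side $\delta$. The sum of their diameters raised to the power $D-1+3s$ is $O(\delta^s)$, which is $O(\delta_d)$. Summing over all sets $A$ gives $O(e^{\eta k}\theta^{ks^d})$. This tends to zero as $k\to\infty$, and so do the diameters of the cubes. ∎

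## 4 Cyclic convergence for linear functions

We now prove Theorem 3.1. Stereographic coordinates on the spheres $\|a^i\|=\ell_i$ give rational charts of $\mathcal P$ with $D=mn$.

Let $\mathcal P_0$ consist of the inconsistent systems in which any $n$ normals are linearly independent. The other inconsistent systems lie in an algebraic set of dimension at most $mn-1$. We also use the larger open set $\mathcal P_1$ of all systems, consistent or not, in which any $n+1$ normals span $\mathbb R^n$.

**Lemma 4.1.** *Every $p_0\in\mathcal P_0$ has a neighborhood $U\subset\mathcal P_0$ for which there are a ball $K$, entered by every orbit, and an integer $W$ such that (A1) holds. The blocks are the words of length $W$ that contain at least $n+1$ distinct indices.*

**Proof.** By Farkas' lemma there is $y\ne0$ with $\sum_iy_ia^i=0$ and with $y_i\ge0$ for the inequality constraints. Its support has at least $n+1$ elements.

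Let $f_\infty$ be the envelope obtained by setting all $b_i=0$. If $f_\infty(v)\le0$, then the numbers $y_i\langle a^i,v\rangle$ are nonpositive and sum to zero. They all vanish, which forces $v=0$. Thus $f_\infty$ is positive on the unit sphere. Since $f$ is also positive, there is $c>0$ such that
$$f(x)\ge c(1+\|x\|)\qquad(x\in\mathbb R^n).\tag{4.1}$$
After halving $c$, this persists on a neighborhood of $p_0$. We take $U$ to be a small box with closure in that neighborhood and in $\mathcal P_0$.

For $i\in I(x)$ and any $z$, expanding the square gives
$$\|T_ix-z\|^2=\|x-z\|^2-\gamma(2-\gamma\ell_i^2)f(x)^2+2\gamma f_i(x)f_i(z).\tag{4.2}$$
Take $z=0$. By (4.1), there is $R_0$, uniform over $U$, such that every step from outside $B(0,R_0)$ decreases $\|x\|^2$ by at least $1$. Let $K$ be a ball centered at $0$ that contains $B(0,R_0)$ and its images under all $T_i(\cdot,p)$, $p\in U$. Every orbit enters $K$ and stays there.

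Suppose that a stretch of an orbit in $K$ uses only indices from a set $J$ with $|J|=n$. Let $z$ solve $f_j(z)=0$ for $j\in J$. This point is bounded uniformly over $U$. By (4.1) and (4.2), each step of the stretch decreases $\|x-z\|^2$ by at least $c^2\gamma\min_i(2-\gamma\ell_i^2)$. The lengths of such stretches are therefore uniformly bounded, and we take $W$ larger than the bound. ∎

**Lemma 4.2.** *With these blocks, and after shrinking $U$, conditions (A2) and (A3) hold with $\mathcal G=\{f_i\pm f_j\mid i\ne j\}$.*

**Proof.** The linear part $A_i$ of $T_i$ satisfies
$$\|A_iv\|^2=\|v\|^2-\gamma(2-\gamma\ell_i^2)\langle a^i,v\rangle^2.$$
So $A_i$ either shortens $v$, or fixes $v$ and $v\perp a^i$. For $p\in\mathcal P_1$, the normals occurring in a block span $\mathbb R^n$. Hence the linear part of every $T_w$, $w\in\mathcal B$, has norm less than one.

These finitely many norms remain below some $\theta<1$ on a small complex neighborhood of $p$. There (A2) holds for every sufficiently large ball $\widetilde K$. This proves (A2) near $p_0$. It also shows that each $X_\omega$ is defined and real analytic on *all* of $\mathcal P_1$.

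The set $\mathcal P_1$ is connected. Indeed, $\mathcal P$ is connected because $n\ge2$. Requiring $n+1$ given normals to lie in a given hyperplane through the origin imposes $n+1$ conditions, and the hyperplane has $n-1$ degrees of freedom. Thus $\mathcal P\setminus\mathcal P_1$ is an algebraic set of codimension at least two, whose removal does not disconnect $\mathcal P$.

Suppose that (A3) fails. By analytic continuation there are $\omega$, indices $i\ne j$ and a sign $\sigma$ such that
$$f_i(X_\omega(p),p)=\sigma f_j(X_\omega(p),p)\qquad\text{for all }p\in\mathcal P_1.\tag{4.3}$$
Replace $(a^j,b_j)$ by $(-a^j,-b_j)$. This operation preserves $\mathcal P_1$. By (2.1) it leaves all the maps $T_l$ unchanged, and hence it leaves $X_\omega$ unchanged. It therefore preserves the left side of (4.3) and reverses the sign of the right side. Both sides must vanish on all of $\mathcal P_1$.

Consequently the hyperplanes $f_i=0$ and $f_j=0$ meet for every $p\in\mathcal P_1$. To contradict this, choose the normals other than $a^j$ so that any $n$ of them are independent. Take $a^j$ parallel to $a^i$, and choose $b_i,b_j$ so that the two hyperplanes are disjoint. This system belongs to $\mathcal P_1$. ∎

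**Proof of Theorem 3.1.** Cover $\mathcal P_0$ by countably many boxes $U$ as above. By Lemmas 3.3 and 4.1, the algorithm is cyclically convergent on $\mathbb R^n$ for every system in the union of the open sets $U\setminus E$. By Lemma 3.6, the rest of $\mathcal P_0$ has Hausdorff dimension at most $mn-1$. ∎

## 5 Cyclic convergence for quadratic and other polynomial functions

For nonlinear constraints the sign reversal is unavailable, since it destroys convexity. We instead compare a block of small steps with one averaged step near the minimizer of $f$. In this section $p=(a^i,b_i)_{i=1}^m\in\mathbb R^{m(n+1)}$.

Call an inconsistent system *regular* if $f$ has a minimizer $x^*$ with the following two properties, where $f^*=f(x^*)>0$, $J=I(x^*)$ and $\xi_i=\nabla f_i(x^*)$.

**(R1)** Exactly one probability vector $\mu$ on $J$ satisfies $\sum_i\mu_i\xi_i=0$.

**(R2)** The matrix $H=\sum_i\mu_i\big(\xi_i\xi_i^T+f^*\nabla^2f_i(x^*)\big)$ is positive definite.

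**Lemma 5.1.** *Almost every inconsistent system is regular. For a regular system, $x^*$ is the only minimizer of $f$.*

**Proof.** A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there (Belousov and Klatte [19]). Minimizing $t$ subject to $f_i(x)\le t$ shows that $x^*$ exists. A vector $\mu$ exists because $0\in\partial f(x^*)$.

For each nonempty index set $J'$, consider
$$\Psi_{J'}(x,\mu,t;p)=\Big(\sum_{i\in J'}\mu_i\nabla f_i(x),\ \big(f_i(x)-t\big)_{i\in J'}\Big),$$
where $\mu$ ranges over the affine space $\sum_{i\in J'}\mu_i=1$. Its derivative in $p$ is surjective: vary one $a^i$ with $\mu_i\ne0$, and all the $b_i$. By the parametric form of Sard's theorem, for almost every $p$, zero is a regular value of every $\Psi_{J'}(\cdot\,;p)$. The domain and the target both have dimension $n+|J'|$, so the derivative is injective at every zero.

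Take $J'=J$. The difference $\nu$ of two multiplier vectors gives a kernel vector $(0,\nu,0)$, which proves (R1). Next take $J'=\operatorname{supp}\mu$. If $v^THv=0$, then $\langle\xi_i,v\rangle=0$ and $\nabla^2f_i(x^*)v=0$ for $i\in J'$. So $(v,0,0)$ is a kernel vector, which proves (R2).

Finally, the convex function $\frac12\sum_i\mu_i\max(0,f_i)^2$ is at most $f^2/2$, with equality at $x^*$. At $x^*$ it has gradient zero and Hessian $H$. Hence $x^*$ is its only minimizer, and therefore the only minimizer of $f$. ∎

**Lemma 5.2.** *Let $p_0$ be regular and let $R>0$. There are a box $V\ni p_0$, a ball $K$ and $\gamma_0>0$ with the following properties. For $p\in V$ and $0<\gamma<\gamma_0$, every orbit from $B(0,R)$ enters $K$. Every $\gamma_1\in(0,\gamma_0)$ lies in an open interval $\Delta$ such that (A1)–(A3) hold for the parameter $(p,\gamma)\in V\times\Delta$.*

**Proof.** *Step 1: The averaged step.* Put $F_i=f_i\nabla f_i$ and $\bar F=\sum_{i\in J}\mu_iF_i$, where $x^*,J,\mu$ belong to $p_0$ and are kept fixed. Then $\bar F(x^*,p_0)=0$ and $D_x\bar F(x^*,p_0)=H$. Let $4\kappa$ be the least eigenvalue of $H$. Choose a complex ball $\widetilde K$ of radius $\rho$ about $x^*$ and a bounded polydisc $\widetilde V$ about $p_0$ such that
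$$\|D_x\bar F(x,p)-H\|\le\kappa,\qquad\|\bar F(x^*,p)\|\le\kappa\rho/2\qquad(x\in\widetilde K,\ p\in\widetilde V).$$
For $0<\tau\le1/\|H\|$, the map $S_\tau=\mathrm{Id}-\tau\bar F(\cdot,p)$ has Lipschitz constant at most $1-3\kappa\tau$ on $\widetilde K$.

For $i\in J$, define a real parameter $p^{(i)}\in\widetilde V$ by changing only $(a^i,b_i)$, so that
$$f_i(x^*)=tf^*,\qquad\nabla f_i(x^*)=\xi_i/t,$$
with $t>1$ close to $1$. Then $\bar F(x^*,p^{(i)})=0$, while $f_i-f_j$ is nonzero at $(x^*,p^{(i)})$ for $j\in J\setminus\{i\}$. Choose $0<\varepsilon\le\min(\kappa,\kappa\rho/2)$ so small that
$$(f_i-f_j)(x,p^{(i)})\ne0\quad\text{whenever }\|x-x^*\|\le\frac{\varepsilon}{2\kappa}\text{ and }i,j\in J,\ i\ne j.\tag{5.1}$$

*Step 2: Blocks.* Let $w$ be a word in $J$ of length $W$ with letter frequencies $\nu$, and put $\tau=\gamma W$. For small $\tau$, all intermediate points in the evaluation of $T_w(x,p)$ are within $O(\tau)$ of $x$. All partial products of Jacobians are within $O(\tau)$ of the identity. Therefore
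$$T_w=\mathrm{Id}-\tau\sum_i\nu_iF_i+O(\tau^2),$$
and the same expansion holds for the first derivative in $x$. The constants are uniform on $\widetilde K\times\widetilde V$ and independent of $w$ and $\gamma$.

We can thus choose $0<\tau_0\le1/(2\|H\|)$ and $\zeta>0$ such that $\tau\le2\tau_0$ and $\|\nu-\mu\|\le\zeta$ imply
$$\|T_w-S_\tau\|\le\varepsilon\tau,\qquad\|D_xT_w-D_xS_\tau\|\le\varepsilon\tau\qquad\text{on }\widetilde K\times\widetilde V.$$
Such a map $T_w$ has Lipschitz constant at most $1-2\kappa\tau$ and moves $x^*$ by at most $\kappa\tau\rho$. It sends $\widetilde K$ into the concentric ball of radius $(1-\kappa\tau)\rho$. At $p=p^{(i)}$ it moves $x^*$ by at most $\varepsilon\tau$, so it also maps the ball in (5.1) into itself.

*Step 3: Frequencies along orbits.* Let $K=B(x^*,r)$ with $r\le\rho$, and let $V\subset\widetilde V$ be a real box about $p_0$. If both are small, only indices from $J$ are selected on $K\times V$. Summing $W$ consecutive steps of an orbit in $K$, where $\gamma W\ge\tau_0/2$, gives
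$$f^*\Big\|\sum_i\nu_i\xi_i\Big\|\le\frac{4r}{\tau_0}+\max_{i\in J}\sup_{K\times V}\|F_i-f^*\xi_i\|.$$
By (R1) and compactness of the simplex, this forces $\|\nu-\mu\|\le\zeta$ once $r$ and $V$ are small enough. This choice does not depend on $\gamma$.

*Step 4: Invariance.* Let $K'$ be a ball about $x^*$ that contains $K$ and $B(0,R)$. By Lemma 5.1, after shrinking $V$ there is $c>0$ such that $f\ge c$ on $K'\times V$, and such that $f(x,p)-f(x^*,p)\ge c$ there whenever $\|x-x^*\|\ge r/2$. At the latter points, the subgradient inequality gives
$$\|T_ix-x^*\|^2\le\|x-x^*\|^2-2\gamma c^2+C\gamma^2\qquad(i\in I(x)).$$
Every step from $K'$ has length $O(\gamma)$. Hence there is $\gamma_0\in(0,\tau_0]$ such that, for $\gamma<\gamma_0$, every orbit from $K'$ enters $K$ and no orbit leaves $K$.

*Step 5: The three conditions.* Given $\gamma_1\in(0,\gamma_0)$, put $W=\lceil\tau_0/\gamma_1\rceil$, so that $\tau_0\le\gamma_1W\le2\tau_0$. Let $\mathcal B$ consist of the words in $J$ of length $W$ with $\|\nu-\mu\|\le\zeta$.

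Steps 3 and 4 give (A1) for real $\gamma$ near $\gamma_1$. Step 2 gives (A2) at $\gamma_1$, with images in a strictly smaller ball. By uniform continuity, (A2) persists for $\gamma$ in a complex disc $\widetilde\Delta$ about $\gamma_1$. We take $\widetilde U=\widetilde V\times\widetilde\Delta$ and a small real interval $\Delta\subset\widetilde\Delta$ about $\gamma_1$.

Let $\mathcal G=\{f_i-f_j\mid i,j\in J,\ i\ne j\}$. By Step 2, every $X_\omega(p^{(i)},\gamma_1)$ lies in the ball in (5.1). Hence $(f_i-f_j)_\omega$ is nonzero at $(p^{(i)},\gamma_1)$, which proves (A3). ∎

**Proof of Theorem 3.2.** Take $V,K,\gamma_0$ from Lemma 5.2, and define $E\subset V\times(0,\gamma_0)$ by (3.2). This definition does not involve $W$. The set $E$ is relatively closed, and by Lemma 3.6 its dimension is at most $D_0=m(n+1)$.

For the slices $E_p=\{\gamma\mid(p,\gamma)\in E\}$ and $0<s\le1$, Eilenberg's inequality [20, Theorem 7.7] gives
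$$\int_V^*\mathcal H^s(E_p)\,dp\le C\,\mathcal H^{D_0+s}(E)=0.$$
Letting $s\to0$ along a sequence shows that $E_p$ has dimension zero for almost every $p\in V$. Lemmas 3.3 and 5.2 give the conclusion with $\Gamma=E_p$. For each integer $R$, countably many boxes $V$ cover the regular systems, and Lemma 5.1 completes the proof. ∎

**Remark 5.3.** Algorithm 3.1 of [1] also allows convex combinations of gradients at a tie. Suppose that no $f_i\pm f_j$, $i\ne j$, and no Jacobian determinant $\det DT_i$ vanishes identically. Then the ties and all their preimages form a null set. From almost every $x^0$ no tie occurs, and the theorems apply whatever weights are prescribed.

**Remark 5.4.** If every $Q_i$ is nonempty, then no step of a cycle is zero. Under cyclic convergence, the path length monitored in [1, Remark 4.11] therefore grows linearly. The cycle itself supplies a test for inconsistency. Suppose that $\alpha<2$ and that $M$ bounds the gradients used on the cycle. Summing the standard estimate
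$$\|z^{k+1}-x\|^2\le\|z^k-x\|^2-2\gamma f(z^k)\big(f(z^k)-f(x)\big)+\gamma^2M^2f(z^k)^2$$
over one period gives
$$0<\Big(1-\frac\alpha2\Big)\frac{\sum_kf(z^k)^2}{\sum_kf(z^k)}\le\inf f\le\min_kf(z^k).$$

## 6 An example without cyclic convergence

The exceptional set in Theorem 3.1 cannot be removed, even for exact projections. We realize within the algorithm a contracting interval map with a gap, of the kind studied by Keener [21].

**Theorem 6.1.** *Let $n=2$, $m=3$ and $\gamma=\ell_1=\ell_2=\ell_3=1$. Both for inequalities and for equations, there is a set of inconsistent systems of Hausdorff dimension $5=mn-1$ with the following property. For a nonempty open set of initial points, no orbit is asymptotic to a periodic sequence, and no control is eventually periodic.*

**Proof.** For $0<t\le s\le1/4$ let
$$f_1=1+sx_1-\sqrt{1-s^2}\,x_2,\qquad f_2=1-tx_1-\sqrt{1-t^2}\,x_2,\qquad f_3=x_2.$$
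If $f_3\le0$, then $tf_1+sf_2\ge s+t$, so the system is inconsistent. The normals are unit vectors and $7/8\le\langle a^1,a^2\rangle\le1$.

Start at $(y,0)$ with $-s\le y\le t$. There $f_3=0$ and $f_1-f_2=(s+t)y$. The larger of $f_1,f_2$ lies in $[1,17/16]$, and the smaller lies in $[15/16,1]$. After one step the selected function is zero, the other has modulus at most $1/8$, and $f_3\ge\sqrt{15}/4$. The next index is therefore $3$, for inequalities and for equations. After two steps the iterate is $(y',0)$, where
$$y'=\begin{cases}(1-s^2)y-s,&0\le y\le t,\\[2pt](1-t^2)y+t,&-s\le y\le0.\end{cases}\tag{6.1}$$
Either branch may be used at $y=0$. The two branches have the disjoint images $[-s,e]$ and $[e',t]$, where $e=t-s-s^2t$ and $e'=t-s+st^2$.

Define $G$ on $[-s,t]$ by affine interpolation of the values
$$G(-s)=0,\qquad G(e)=G(e')=t,\qquad G(t)=s+t,$$
and extend it by $G(y+s+t)=G(y)+s+t$. It induces a continuous nondecreasing map of degree one of the circle $\mathbb R/(s+t)\mathbb Z$. On this circle, (6.1) gives $G(y')=y$.

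For such maps the rotation number $\varrho=\lim_k(G^k(y)-y)/(k(s+t))$ exists, is independent of $y$, and depends continuously on the map. It is rational if there is a periodic point [22, Section 3.7]. The values of $G(y)-y$ at the interpolation points give
$$\frac{s(1-t^2)}{s+t}\le\varrho\le\frac{s(1+st)}{s+t}.$$
Thus $\varrho\le17/32$ when $t=s$, and $\varrho\ge21/32$ when $t=s/2$. For every $s$ there is therefore $t\in(s/2,s)$ for which $\varrho$ is irrational.

Fix such a pair and write $x^{2k}=(y_k,0)$. If the orbit were asymptotic to a sequence of period $q$, then $y_{kq}$ would converge. Since $G^q(y_{(k+1)q})=y_{kq}$ on the circle, the limit would be a periodic point, which is impossible. An eventually periodic control would make a tail of some sequence $y_{kq}$ the iterates of one affine contraction, with the same contradiction. All initial points in a neighborhood of $(0,1)$ select the index $3$ and land on $[-s,t]\times\{0\}$. This gives the required open set.

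Similarities of the plane preserve these properties. The parameters $s,t$ and the four parameters of a similarity form smooth local coordinates on $\mathcal P$, since they specify the shape, position and size of the triangle bounded by the three lines. Dropping $t$ maps the systems just constructed onto a five-dimensional set with nonempty interior. Their Hausdorff dimension is therefore at least $5$, and Theorem 3.1 gives equality. ∎

Only countably many points of the segment ever reach the tie $y=0$. The example therefore also applies under the convention of [11], in which the iteration stops at a tie.

## 7 Conclusions

On a typical inconsistent linear system, strategical relaxation settles into a periodic order of the constraints and converges geometrically to a cycle. This extends the cyclic convergence of Gubin, Polyak and Raik to the most violated constraint control. It also gives a precise form to the absence of chaos reported in [1]. Exceptional systems exist, and the bound on their dimension is attained with three constraints in the plane.

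For nonlinear constraints the result is less complete. The threshold $\gamma_0$ in Theorem 3.2 is not explicit, and we have not shown that the value of $M$ computed in [1, Section 5] is large enough to meet it. Both theorems treat the normals as free data, so they do not settle families with prescribed normals, such as box constraints. The proofs also give no bound on the number of cycles, their periods, or the time at which the control becomes periodic.
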